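# A GOLDEN-RATIO THRESHOLD FOR PURE POTENTIAL REDUCTION FROM INFEASIBLE INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible potential-reduction algorithms of Mizuno, Kojima, and Todd contain a safeguard that stops the complementarity gap from falling much faster than the infeasibility. They left open whether the safeguard is needed for the potential function of Kojima, Noma, and Yoshise, or for a variant of it. For exact line search along the usual Newton direction, we show that the answer depends on the coefficient $n+\nu$ of the potential. Suppose that some optimal solution exceeds the starting point by at most a polynomial factor, and that the weighted infeasibility is initially at least $1+\nu/n$ times the gap. If $\nu\ge\sqrt n$ and $\nu/n$ is at most a constant smaller than $(\sqrt5-1)/2$, the algorithm is polynomial without a safeguard. If $\nu/n$ is a constant larger than $(\sqrt5-1)/2$, it can need $\exp(\Omega(n^{1/4}))$ iterations on linear programs of polynomial bit size. We also locate the threshold for directions that remove only a fraction of the infeasibility. For one such direction, a sufficiently large starting point, and large $n$, exact line search on the unmodified Tanabe–Todd–Ye function takes $O(\sqrt nL)$ iterations.

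**Key words.** linear programming, infeasible-interior-point algorithm, potential function, exact line search, exponential lower bound

**AMS subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction

The appeal of potential reduction is that a single function selects the step and proves the complexity bound. From a feasible interior point, the primal-dual algorithm of Kojima, Mizuno, and Yoshise [4] needs $O(\sqrt nL)$ iterations and enforces no neighborhood.

From an infeasible point there is a new danger: the iterates may become nearly complementary while still far from feasible. Kojima, Megiddo, and Mizuno [3] excluded this by tying the gap to the infeasibility. Such a tie is also present in the polynomial path-following algorithms of Zhang [16], Mizuno [8], and Roos [10]. Mizuno, Kojima, and Todd [9] brought it into potential reduction, either as a restriction on the step or as an additional barrier term. They obtained $O(n^{2.5}L)$ iterations, and $O(nL)$ with separate centering steps. Tütüncü [12] gave a polynomial algorithm with a different potential function, and Schork and Gondzio [11] extended the analysis of [9] to inexact directions.

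Kojima, Noma, and Yoshise [5] had proposed a simpler remedy, which is to add the infeasibility to the gap inside the potential. They proved global convergence. Related functions are used for constrained equations [13] and generalized Nash equilibria [2]. Section 6(D) of [9] considers this function and a variant. It notes that both give polynomial algorithms if the step is restricted, and it leaves the unrestricted case open. We know of no later polynomial upper bound or superpolynomial lower bound for that case.

We work with the pair

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},$$

where $A$ has $n$ columns and full row rank. At a point with $x,z>0$, write $g:=x^Tz$ and $r:=(Ax-b,\,A^Ty+z-c)$. All our potential functions have the form

$$(n+\nu)\ln G-\sum_{i=1}^n\ln(x_iz_i)-n\ln n. \tag{1}$$

The choice $G=g$ gives the Tanabe–Todd–Ye function $\phi$. For a weight $\kappa>0$, the choice $G=g+\kappa\|r\|$ gives the function $\psi'$ of [5]. The choice $G=\max\{g,\kappa\|r\|\}$ gives the variant $\psi''$ of [9].

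We minimize $\psi'$ or $\psi''$ exactly along the Newton direction of [9], up to the full Newton step. We assume that some optimal solution exceeds the starting point by at most a polynomial factor, and that $\kappa\|r\|\ge(1+\nu/n)g$ initially. For $\nu\ge\sqrt n$, the worst-case complexity then changes from polynomial to exponential at

$$\nu/n=(\sqrt5-1)/2 .$$

Below this value, the optimality condition of the line search maintains the safeguard by itself. Above it, we construct problems on which the line search makes the gap exponentially smaller than the infeasibility and then stalls. These problems have polynomial bit size, unlike those behind the exponential lower bound for feasible path following in [1]. The safeguarded algorithms of [9], with the same direction and starting point, solve them in polynomially many iterations.

Section 2 states the algorithm and the two halves of the threshold, which are proved in Sections 3 and 4. Section 5 uses the same estimates to obtain an $O(\sqrt nL)$ bound for $\phi$ with a modified direction, for large $n$ and a sufficiently large starting point. That order is known for the homogeneous self-dual method [15] and has been reported for an arc-search method [14]. Here it is attained by line search on $\phi$ for the original problem. Section 6 discusses extensions and limitations.

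## 2. A pure potential-reduction algorithm

Put

$$N:=n+\nu,\qquad \xi:=\nu/n,\qquad \sigma:=n/N,\qquad \gamma:=\nu/N=1-\sigma .$$

Let $e$ be the vector of ones, $X:=\operatorname{diag}(x)$, and $Z:=\operatorname{diag}(z)$. For a parameter $\eta\in[\gamma,1]$, the search direction is the unique solution of

$$(A\Delta x,\ A^T\Delta y+\Delta z)=-\eta r,\qquad Z\Delta x+X\Delta z=\mu e-Xz,\qquad \mu:=g/N. \tag{2}$$

The case $\eta=1$ is the direction of [9].

**Algorithm I**

*Step 1:* Select $\psi'$ or $\psi''$, and numbers $\rho,\epsilon>0$. Start from $(x^1,y^1,z^1):=\rho(e,0,e)$.

*Step 2:* Stop if $G\le\epsilon$.

*Step 3:* Solve (2) at the current point.

*Step 4:* Let $\alpha$ be any global minimizer of the potential at $(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$, among the $\alpha\in[0,1]$ that keep $x$ and $z$ positive.

*Step 5:* Move to that point and return to Step 2.

If Step 4 has no minimizer, then $G$ vanishes at the end of the admissible interval. In that case we return this endpoint, which is optimal.

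Let $g_1=n\rho^2$, $r^1$, and $G_1$ denote the initial values, and let $L:=\ln(G_1/\epsilon)\ge1$. By (2), each iterate has $r=\theta r^1$ for some $\theta\in[0,1]$, and a step multiplies $\theta$ by $1-\alpha\eta$. The safeguards of [9] enforce an upper bound on

$$\chi:=\theta g_1/g .$$

Algorithm I enforces none.

We make two assumptions. First, for some $\Gamma\ge1$, problems (P) and (D) have optimal solutions with

$$\|(x^*,z^*)\|_\infty\le\Gamma\rho. \tag{3}$$

The number $\Gamma$ is $1/\gamma_0$ in the notation of [9]. The algorithm does not need to know it. Second, the weight $\kappa$ satisfies

$$\kappa_0:=\kappa\|r^1\|/g_1\ge1+\xi. \tag{4}$$

Note that $\kappa\|r\|/g=\kappa_0\chi$ at every iterate.

**THEOREM 1.** *Assume (3), (4), $\nu\ge\sqrt n$, and*

$$\eta(1-\xi^2)\ge(1+\delta)\,\xi$$

*for some $\delta>0$. Then Algorithm I, with either potential, maintains $\chi=O(\Gamma^2)$ and stops after*

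$$O\big(\Gamma^8\,n\,(\nu L+n\ln(2\kappa_0))\big)$$

*iterations. The implied constants depend only on $\delta$.*

**THEOREM 2.** *Fix $\xi>0$ and $\eta\in[\gamma,1]$ with*

$$\eta(1-\xi^2)<\xi .$$

*For infinitely many $n$ there is a rational linear program with $n$ variables and bit size polynomial in $n$ that has the following properties. It satisfies (3) with $\rho=1$ and $\Gamma=n^{14}$. With $\rho=1$, $\nu=\xi n$, $L=n^{1/4}$, either potential, and any $\kappa$ satisfying (4), Algorithm I performs at least $\exp(\Omega(n^{1/4}))$ iterations on it.*

For $\eta=1$, the two conditions meet at the positive root of $1-\xi^2=\xi$, which is $(\sqrt5-1)/2$. For $\eta=1$, $\nu=\sqrt n$, and bounded $\Gamma$ and $\kappa_0$, Theorem 1 gives $O(n^{1.5}L+n^2)$ iterations.

## 3. Analysis below the threshold

We first describe a single step. A superscript $+$ marks values after the step. Define

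$$w_i:=\frac{x_iz_i}{\mu},\qquad p_i:=\frac{\Delta x_i}{x_i},\qquad q_i:=\frac{\Delta z_i}{z_i},\qquad s_i:=p_i+q_i=\frac1{w_i}-1 .$$

Then $\sum w_i=N$ and $\sum w_is_i=-\nu$. Also put

$$E:=\sum w_is_i^2=\nu+\sum s_i,\qquad C:=\sum w_ip_iq_i=\Delta x^T\Delta z/\mu\le E/4 .$$

The step multiplies $x_iz_i$ by $\pi_i(\alpha):=(1+\alpha p_i)(1+\alpha q_i)$, so

$$g^+/g=1-\alpha\gamma+\alpha^2C/N. \tag{5}$$

Let $\bar g:=n\prod_i(x_iz_i)^{1/n}$, $P:=g/\bar g\ge1$, and $Y:=G/\bar g$. The function (1) equals $\nu\ln G+n\ln Y$.

A *piece* is a function (1) in which $G$ is $g$, $\kappa\|r\|$, or their sum. Thus $\phi$ and $\psi'$ are pieces, and $\psi''$ is the maximum of two pieces. For a piece, let $\omega\in[0,1]$ be the fraction of $G$ due to the infeasibility at the current point. The step changes the piece by

$$f(\alpha):=N\ln F(\alpha)-\sum\ln\pi_i(\alpha),$$

where

$$F(\alpha):=(1-\omega)\frac{g^+}{g}+\omega(1-\alpha\eta)=1-a\alpha+(1-\omega)\frac{C\alpha^2}{N},\qquad a:=(1-\omega)\gamma+\omega\eta .$$

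At a minimizing step $\alpha>0$, some piece that equals the potential at the new point has $f'(\alpha)\le0$. Otherwise a shorter step would be better. We call it the *active* piece.

The first lemma is the source of the threshold. Its bound does not involve the products $p_iq_i$, which can be very large when the gap is small.

**LEMMA 3.** *Let $\alpha\in(0,1]$ be an admissible step, and put $\beta:=\alpha/2$. For any piece with $f'(\alpha)\le0$,*

$$\frac{Y^+}{Y}\le\frac{1-\beta a-\gamma F(\alpha)}{\sigma(1-\beta+\beta\sigma P)}. \tag{6}$$

*Consequently,*

$$n\ln(Y^+/Y)\le\nu(1-F(\alpha))-\beta\nu-n\ln(1-\beta+\beta\sigma P). \tag{7}$$

*Proof.* A polynomial $\pi$ of degree at most two with $\pi(0)=1$ satisfies $\beta\pi'(\alpha)=\pi(\alpha)-1-\beta\pi'(0)$. Applying this to $F$ and to each $\pi_i$ gives

$$0\ge\beta f'(\alpha)=\nu-\frac{N(1-\beta a)}{F}+\sum\frac{1+\beta s_i}{\pi_i}.$$

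Therefore

$$\frac1n\sum(1+\beta s_i)\frac{F}{\pi_i}\le\frac{1-\beta a-\gamma F}{\sigma}.$$

The geometric mean of the numbers $F/\pi_i$ is $Y^+/Y$. The geometric mean of the numbers $1+\beta s_i=1-\beta+\beta/w_i$ is at least $1-\beta+\beta\sigma P$, by concavity. The arithmetic-geometric mean inequality now gives (6). For (7), use $\ln t\le t-1$ and $Na\ge\nu$. ∎

Next we use Lemma 2.5 of [4], in the form stated as Lemma 3 of [9]. In our notation it says that

$$E\,w_{\min}\ge3/4\qquad\text{if }\nu\ge\sqrt n. \tag{8}$$

Call a step *slow* if it lowers the potential by less than $1/32$.

**LEMMA 4.** *Let $\sqrt n\le\nu\le n$, and apply Step 4 to $\phi$, $\psi'$, or $\psi''$. Then $\alpha>0$ and the potential falls by at least $\alpha/8$. A slow step has $\alpha<1/4$ and $-\alpha C\ge1/32$.*

*Proof.* Let $W:=E+2\max\{0,-C\}$, so that $\sum w_i(p_i^2+q_i^2)\le W$. Put $\hat\alpha:=1/(8W)$. Since $w_{\min}\le2$, (8) gives $\hat\alpha\le1/3$. It also gives $t^2p_i^2\le1/48$ and $t^2q_i^2\le1/48$ for $0\le t\le\hat\alpha$. For such $t$,

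$$-\sum\frac{\pi_i'(t)}{\pi_i(t)}=-\sum s_i+t\sum\Big(\frac{p_i^2}{1+tp_i}+\frac{q_i^2}{1+tq_i}\Big)\le\nu-E+\frac{2tW}{w_{\min}}\le\nu-\frac{2E}3 .$$

Moreover $NF'(t)\le-\nu+tE/2<0$. Hence $F(t)\le1$ and $NF'(t)/F(t)\le-\nu+E/6$.

So every piece has $f'\le-E/2$ on $[0,\hat\alpha]$. It follows that $\alpha\ge\hat\alpha$ and that the potential falls by at least $E/(16W)$. A slow step therefore has $W>2E$. Then $-C=(W-E)/2\ge W/4$, and so $-\alpha C\ge1/32$.

By (7), together with $P\ge1$ and $\ln F\le F-1$, the active piece changes by at most

$$-\beta\nu-n\ln(1-\beta\gamma)\le-\beta\nu+\beta\nu\,\frac{1-\gamma}{1-\gamma/2}\le-\frac{\beta\nu\gamma}{2}=-\frac{\alpha\nu^2}{4N}\le-\frac\alpha8 .$$

The same bound holds for the potential. In particular, a slow step has $\alpha<1/4$. ∎

We shall charge the slow steps to a bounded quantity. Given (3), put $\bar x:=x^1-x^*$ and $\bar z:=z^1-z^*$, and define

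$$H:=\bar z^Tx+\bar x^Tz-\theta\,\bar x^T\bar z,\qquad \Xi:=\theta H/g .$$

The bound on $\|(x,z)\|_1$ inside the next proof is the standard one from [8, 9].

**LEMMA 5.** *Assume (3). Suppose that $\chi\le\bar\chi$ at the current point, and let $D:=2\Gamma(1+\Gamma\bar\chi)$.*

*(a) We have $\theta H\le g+\Gamma\theta g_1$ and $|\Xi|\le D$.*

*(b) Every admissible step has $g^+/g\ge1-3D\alpha\eta$.*

*(c) If also $g^+\le g$, $\alpha\eta\le1/2$, and $\chi^+\le\bar\chi$, then*

$$-\alpha C\le\eta N\,(\Xi^+-\Xi+3D^2\alpha\eta).$$

*Proof.* If a point has residual $\theta r^1$, then $x-\theta\bar x$ satisfies the primal equations, and $z-\theta\bar z$ satisfies the dual equations for some $y$. The null space and the row space of $A$ are orthogonal. So any two such points satisfy

$$(x'-x)^T(z'-z)\ge(\theta'-\theta)(H'-H), \tag{9}$$

in fact with equality.

(a) At the optimal solution, $H$ equals $H_*:=\rho\|(x^*,z^*)\|_1$, which is at most $\Gamma g_1$ by complementarity. Put

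$$S:=\rho\|(x,z)\|_1,\qquad R:=x^Tz^*+z^Tx^*\in[0,\Gamma S],\qquad U:=g+\Gamma\theta g_1 .$$

By (9), $\theta(H-H_*)\le g-R$, and so $\theta H\le U$. Substituting $H=S-R-\theta(g_1-H_*)$ into the same inequality gives

$$\theta S+(1-\theta)R\le g+\theta\big(\theta g_1+(1-\theta)H_*\big)\le U .$$

Hence $\theta H\ge-\Gamma U-\theta g_1\ge-2\Gamma U$. Finally, $2\Gamma U\le Dg$.

(b) Applied to the two ends of a step, (9) reads

$$-\alpha C\le\eta N\,\theta(H^+-H)/g. \tag{10}$$

The claim is trivial if $\alpha\eta\ge1/2$ or $g^+\ge g$. Otherwise, the first inequality of (a) at the new point gives $\theta H^+\le2U\le Dg$. Thus $-\alpha C\le2D\eta N$, and (5) gives the claim.

(c) We have $\theta H^+/g=t\,\Xi^+$, where $t:=(g^+/g)/(1-\alpha\eta)$. By (b) and the hypotheses, $|t-1|\le3D\alpha\eta$. Now use (10) and $|\Xi^+|\le D$. ∎

**LEMMA 6.** *Under the hypotheses of Theorem 1, every iterate has $\chi=O(\Gamma^2)$.*

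*Proof.* The hypotheses imply $\xi<0.62$ and $\gamma\le\eta(1-\xi)/(1+\delta)$. We draw two consequences of (6) for the active piece.

First, Lemma 5(b) gives $F\ge1-6D\beta$, so the numerator in (6) is at most $\sigma(1+6D\beta)$. It is also at most $1$. Since $\sigma\ge1/2\ge\beta$, we obtain

$$Y^+\le4Y,\qquad\text{and}\qquad Y^+\le Y\ \text{ if }P\ge13D. \tag{11}$$

Second, by uniform continuity there is an $\omega_0\in[1/2,1)$, depending only on $\delta$, such that

$$\zeta^\xi\big((1+\xi)\omega-2\xi\zeta\big)\ge\frac{1-\xi}{1+\delta}\qquad\text{for }\omega\in[\omega_0,1],\ \ \zeta\in[\omega_0,1/\omega_0].$$

Suppose that $\omega$ and $\zeta$ lie in these ranges and that $F\ge(1-\alpha\eta)\zeta$. We use $a\ge\omega\eta$ and $P\ge1$ in (6), together with the elementary inequality $\zeta^\xi(1+\xi-\xi\zeta)\le1$. This gives

$$\zeta^\xi\,\frac{Y^+}{Y}\le\frac{\zeta^\xi(1+\xi-\xi\zeta)-\beta\eta\,\zeta^\xi\big((1+\xi)\omega-2\xi\zeta\big)}{1-\beta\gamma}\le1. \tag{12}$$

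*The function $\psi'$.* Let $V:=Y\max\{\omega,\omega_0\}^{-\xi}$, so that $Y\le V\le2Y$.

Suppose $\omega\ge\omega_0$, and take $\zeta:=\omega/\max\{\omega^+,\omega_0\}$. Since $F\omega^+=(1-\alpha\eta)\omega$, inequality (12) applies. It says that $V^+\le V$.

Suppose $\omega<\omega_0$. Then $\chi\le1/(1-\omega_0)$, so (11) holds with $D=O(\Gamma^2)$. Also $Y\le P/(1-\omega_0)$. If $P\ge13D$, then $V^+\le V$. Otherwise $V^+\le8Y=O(\Gamma^2)$.

*The function $\psi''$.* Here $Y=P\max\{1,\kappa_0\chi\}$. If the piece with $G=\kappa\|r\|$ is active, then (12) with $\omega=\zeta=1$ gives $Y^+\le Y$.

If $\phi$ is active, then $Y^+=P^+\le4P$. This is at most $Y$ when $\kappa_0\chi\ge4$. When $\kappa_0\chi<4$, (11) holds with $D=O(\Gamma^2)$ and gives $Y^+\le\max\{Y,52D\}$.

For both functions the initial value of $Y$ is at most $2\kappa_0$. By induction, every iterate satisfies $\kappa_0\chi\le Y\le\max\{4\kappa_0,O(\Gamma^2)\}$. ∎

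*Proof of Theorem 1.* Disregard the last iteration. While $G>\epsilon$, the potential exceeds $\nu\ln\epsilon$. Its total decrease is therefore at most $\Pi:=\nu L+n\ln(2\kappa_0)$. By Lemma 4, at most $32\Pi$ steps are not slow, and $\sum\alpha\le8\Pi$.

By Lemma 6, we may use Lemma 5 with a single $D=O(\Gamma^4)$ throughout. Lemmas 4 and 5(c) show that each slow step satisfies

$$1/32\le N(\Xi^+-\Xi+3D^2\alpha).$$

The slow steps form at most $32\Pi+1$ runs of consecutive steps. Over each run, $\Xi$ increases by at most $2D$. Summing the displayed inequality shows that there are $O(D^2N\Pi)$ slow steps. ∎

## 4. Analysis above the threshold

The hypothesis of Theorem 2 is equivalent to

$$\delta_0:=\tfrac12\big(\gamma-(1-\xi)\eta\big)>0 .$$

We construct a problem on which (6) is nearly tight at almost all values of $\theta$. For this, almost all coordinates must move quickly, at nearly the same relative speed. We arrange it by prescribing a piecewise linear path of complementary solutions, of the kind followed by Lemke's method [6], along which the positive variables zigzag.

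Let $\tau>0$ be a small rational constant, chosen in terms of $\xi$ and $\eta$. Let $T$ be an integer, which tends to infinity after $\tau$ is fixed. In this section the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\xi$ and $\eta$. Those in $O_\tau(\cdot)$, and the rates in $o(\cdot)$, may also depend on $\tau$.

**The linear program.** Put

$$J:=T^4,\qquad n:=4J,\qquad \ell:=T^{-3},\qquad t_k:=\frac{(1-\ell)^k}{1-\ell/2}\quad(0\le k<J),\qquad t_J:=0 .$$

Then $(t_0+t_1)/2=1$ and $t_{J-1}=\exp(-T+o(1))$. For $1\le i\le2J$, let $\vartheta_i:=t_{\lfloor i/2\rfloor}$ and $h_i:=\lceil i/2\rceil$. Let $B$ be a skew-symmetric matrix with

$$|B_{ij}-(-1)^{i+j}\tau|\le\tau^2\qquad(i<j). \tag{13}$$

Define a nonnegative matrix $M$ and affine sets $\mathcal F_\theta\subset R^{2J}\times R^{2J}$ by

$$M_{ij}:=(\vartheta_i-\vartheta_j)(h_j-h_i)(1+B_{ij}),$$

$$\mathcal F_\theta:=\{(u,v):\ e^Tu=1,\ \ \vartheta^Tu=\theta,\ \ v-Mu\in\operatorname{span}\{e,\vartheta\}\}.$$

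These sets are translates of one subspace $\mathcal S$ of dimension $2J$. A pair $(u,v)\in\mathcal S$ has $e^Tu=\vartheta^Tu=0$, and hence

$$u^Tv=u^TMu=\sum_{i,j}u_iu_j(\vartheta_i-\vartheta_j)(h_j-h_i)=0. \tag{14}$$

By polarization and a dimension count, $\mathcal S^\perp=\{(v,u):(u,v)\in\mathcal S\}$.

Write $e_i$ for the unit vectors, and let $u^*:=e_{2J}$ and $v^*:=Mu^*$. This is a nonnegative complementary pair in $\mathcal F_0$. Choose $A$ and $b$ with $\{x:Ax=b\}=\mathcal F_0$, and let $c:=(v^*,u^*)$. The dual equations then say that $z=(v,u)$ for some $(u,v)\in\mathcal F_0$. So $x^*=(u^*,v^*)$ and $z^*=(v^*,u^*)$ are optimal.

**LEMMA 7.** *There are a skew-symmetric matrix $B$ satisfying (13) and a positive pair $(u^1,v^1)\in\mathcal F_1$, both rational and of bit size polynomial in $n$, with the following properties. All products $u_i^1v_i^1$ equal one number $\mu_1=(1+o(1))n^{-12}$, and $(u^*,v^*)\le n^{14}(u^1,v^1)$.*

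*Proof.* Begin with $B_{ij}=(-1)^{i+j}\tau$ for $i<j$. Since $t_J<1<t_0$, the set $\mathcal F_1$ contains a positive pair. By the existence and uniqueness of the central path [7], applied to the self-dual problem given by $\mathcal F_1$, it contains a positive pair $(u,v)$ with all products equal to $n^{-12}$.

This pair has $u\le e$ and $\|Mu\|_\infty=O(n)$. Let $u^\circ:=(e_1+e_2)/2$. Applying (14) to $(u-u^\circ,\,v-Mu^\circ)$ gives $v_1+v_2\le2u^Tv\le1$. The entries of $v-Mu$ are an affine function of $\vartheta_i$, and $\vartheta_1-\vartheta_2\ge\ell$. Hence $\|v\|_\infty=O(n/\ell)=O(n^{7/4})$. It follows that $v_i\ge n^{-12}$ and $u_i=\Omega(n^{-55/4})$.

Replace $(u,v)$ by a rational point of $\mathcal F_1$, of polynomial size, within distance $2^{-n}$. Set

$$u^1:=u,\qquad \mu_1:=u^Tv/(2J),\qquad v_i^1:=\mu_1/u_i .$$

The vector $v^1-v$ is orthogonal to $u$ and has norm at most $2^{-n}n^{O(1)}$. By adding a multiple of $\vartheta-e$ to it, we obtain a vector $\tilde v$ with the same two properties and with $\tilde v_2=0$.

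Now add the skew-symmetric matrix $(\tilde ve_1^T-e_1\tilde v^T)/u_1$ to $M$. This adds $\tilde v$ to $Mu$, so $(u^1,v^1)$ lies in the new $\mathcal F_1$. Only the entries $(1,i)$ and $(i,1)$ with $i\ge3$ change, and for these $(\vartheta_1-\vartheta_i)(h_i-h_1)\ge\ell$. Thus the entries of $B$ change by $o(1)$, and (13) holds. The last claim follows from $u^*\le e$ and $\|v^*\|_\infty=O(n)$. ∎

We start from $x^1=(u^1,v^1)$, $y^1=0$, and $z^1=(v^1,u^1)$. Replacing $A$ by $AX^1$ and $c$ by $X^1c/\mu_1$ turns this point into $(e,0,e)$ and gives (3) with $\Gamma=n^{14}$. The scaled problem is the one asserted in Theorem 2.

For a given $\kappa_0$, this scaling changes none of $w,p,q,\theta,\chi,\omega,\alpha$. We therefore work with the unscaled problem. By the uniqueness of the solution of (2), every iterate has the form $x=(u,v)$, $z=(v,u)$ with $(u,v)\in\mathcal F_\theta$. Define

$$d_i:=|p_i-q_i|/2,\qquad\text{so that}\qquad \pi_i(\alpha)=(1+\alpha s_i/2)^2-\alpha^2d_i^2 .$$

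Coordinates $i$ and $i+2J$ have the same $w_i,s_i,d_i,\pi_i$, and we refer to both by $i$. Sums and norms of these quantities still run over all $n$ coordinates.

**The complementary path.** Let $\theta\in(t_k,t_{k-1}]$ with $1\le k<J$. Write

$$\theta=\lambda t_{k-1}+(1-\lambda)t_k,\qquad \bar\lambda:=\min\{\lambda,1-\lambda\},\qquad I:=\{2k-1,2k\}.$$

The pair

$$u^\circ:=\lambda e_{2k-1}+(1-\lambda)e_{2k},\qquad v^\circ:=Mu^\circ$$

lies in $\mathcal F_\theta$ and is complementary. We call $u_i$ for $i\in I$ and $v_i$ for $i\notin I$ the *basic* variables. From (14) and the definition of $M$, every $(u,v)\in\mathcal F_\theta$ satisfies

$$u^Tv^\circ+v^Tu^\circ=u^Tv,\qquad\text{and}\qquad v_i^\circ\ge|\vartheta_i-\theta|/2\quad(i\notin I). \tag{15}$$

An index $i$ is *far* if $|h_i-k|>\tau^{-2}$, and *near* otherwise. An iterate is *regular* if

$$\theta>t_{J-1},\qquad \chi\ge1-\tau,\qquad |\ln(w_i/w_j)|\le\sqrt\tau\ \text{ for all }i,j .$$

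At a regular iterate,

$$w_i=\frac{1+O(\sqrt\tau)}{\sigma},\qquad s_i=-\gamma+O(\sqrt\tau),\qquad \hat g:=\frac{u^Tv}{\theta}=\frac{2J\mu_1}{\chi}\le n^{-11}.$$

In particular, $|p_i|$ and $|q_i|$ both equal $d_i+O(1)$. Put $K:=2\tau\eta/\ell$.

**LEMMA 8.** *At a regular iterate the following hold.*

*(a) $\|d\|_\infty=\Omega\big(1/(\ell\bar\lambda+\hat g)\big)$.*

*(b) If $\bar\lambda\ge n^{-2}$, then $\|d\|_\infty=O(1/(\ell\bar\lambda))$, and $d_i=K(1+O(\tau))$ for every far $i$.*

*Proof.* (a) Consider the sum $\sum_i|\vartheta_i-\theta|u_i$. By (15), its terms outside $I$ total at most $2\theta\hat g$. One of the two terms in $I$ is at most $2\theta\ell\bar\lambda$. The other is at most the total of all the remaining terms, because $\sum(\vartheta_i-\theta)u_i=0$. So the whole sum is at most $4\theta(\ell\bar\lambda+\hat g)$. On the other hand, (2) gives $\sum(\vartheta_i-\theta)\Delta u_i=-\eta\theta$. Hence $\|p\|_\infty\ge\eta/(4(\ell\bar\lambda+\hat g))$.

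(b) We show that the Newton direction nearly follows the complementary path. Let $\hat\vartheta_i:=\max\{\vartheta_i,\theta\}$. For $(\tilde u,\tilde v)\in\mathcal S$, measure the nonbasic components by

$$\mathcal N:=\frac1\theta\Big(\sum_{i\notin I}\hat\vartheta_i|\tilde u_i|+\sum_{i\in I}|\tilde v_i|\Big).$$

Since $t_{k-1}-t_k\ge\ell\theta$, the equations $e^T\tilde u=\vartheta^T\tilde u=0$ give $\tilde u_i=O(\mathcal N/\ell)$ for $i\in I$. Since $M_{ij}\le n\hat\vartheta_i\hat\vartheta_j/\theta$, it follows that $(M\tilde u)_i=O(n\hat\vartheta_i\mathcal N/\ell)$ for all $i$.

The entries of $\tilde v-M\tilde u$ are an affine function of $\vartheta_i$, with values $O(n\theta\mathcal N/\ell)$ at $t_{k-1}$ and $t_k$. Hence $\tilde v_i=O(n\hat\vartheta_i\mathcal N/\ell^2)$ for all $i$.

For $i\notin I$, (15) gives $v_i^\circ\ge\ell\bar\lambda\hat\vartheta_i/2$. For $i\in I$, we have $u_i^\circ\ge\bar\lambda$. Therefore each basic component of $(\tilde u,\tilde v)$, divided by the same component of $(u^\circ,v^\circ)$, is

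$$O\big(n\mathcal N/(\ell^3\bar\lambda)\big). \tag{16}$$

We apply (16) twice. First take $(u-u^\circ,v-v^\circ)$. By (15), $\mathcal N\le2\hat g/(\ell\bar\lambda)$. Since $\ell^{-4}\le n^3$, the basic variables agree with those of $(u^\circ,v^\circ)$ up to a factor $1+O(n^{-3})$.

Next take

$$(\Delta u,\Delta v)+\eta\theta\,\frac{d}{d\theta}(u^\circ,v^\circ)\in\mathcal S .$$

Now $\mathcal N\le2\|p\|_\infty\hat g/(\ell\bar\lambda)$, so (16) is $O(n^{-3}\|p\|_\infty)$.

Let $b_i^\circ(\lambda)$ be the basic variable of index $i$ on the complementary path. It is affine and nonnegative on $[0,1]$, so $|d\ln b_i^\circ/d\lambda|\le1/\bar\lambda$. Also $\theta\,d\lambda/d\theta=(1+O(\ell))/\ell$. The two applications of (16) give first $\|p\|_\infty=O(1/(\ell\bar\lambda))=O(n^3)$, and then

$$d_i=\frac{\eta(1+O(\ell))}{\ell}\,\Big|\frac{d\ln b_i^\circ}{d\lambda}\Big|+O(1).$$

For a far index, $b_i^\circ=\lambda M_{i,2k-1}+(1-\lambda)M_{i,2k}$ and $|\vartheta_i-t_{k-1}|/|\vartheta_i-t_k|=1+O(\tau^2)$. By (13), $M_{i,2k-1}/M_{i,2k}=1\pm2\tau+O(\tau^2)$. So $|d\ln b_i^\circ/d\lambda|=2\tau+O(\tau^2)$, which proves (b). ∎

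**LEMMA 9.** *The step from a regular iterate satisfies*

$$\alpha\|d\|^2=O(n),\qquad \alpha K^2=O(1),\qquad \ln\pi_i=\alpha\big[s_i-(1+o(1))\alpha d_i^2+o(1)\big]. \tag{17}$$

*If $\bar\lambda\ge n^{-1/3}$, then also*

$$\alpha K^2\ge\eta-\gamma+\delta_0-O(\tau). \tag{18}$$

*Proof.* By (4), $\kappa\|r\|/g\ge(1-\tau)/\sigma>1$. For $\psi''$ we use the piece with $\omega=1$, which equals $\psi''$ near the current point. For $\psi'$ we have $1-\omega\le\sigma/(1+\sigma-\tau)$. In both cases, for small $\tau$,

$$m_i:=1-(1-\omega)w_i\in[\sigma/4,1],\qquad \sum m_i=N(\omega-\gamma).$$

Lemma 8 gives $\|d\|^2=\Omega(nK^2)$: use (b) if $\bar\lambda\ge n^{-2}$, and (a) otherwise. Positivity requires $\alpha d_i<1+\alpha s_i/2$, so all admissible steps are $o(1)$. In particular $G$ stays positive and a minimizer exists. Since $f'(0)=-E-N\omega(\eta-\gamma)<0$, the minimizer has $\alpha>0$ and $f(\alpha)\le0$.

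The number $F$ is a convex combination of $1-\alpha\eta$ and the $\pi_i$, with weights $\omega$ and $(1-\omega)w_i/N$. By concavity of the logarithm and $\ln\pi_i\le\pi_i-1$,

$$0\ge f(\alpha)\ge N\omega\ln(1-\alpha\eta)-\sum m_i\ln\pi_i\ge-O(n\alpha)+\frac\sigma4\,\alpha^2\|d\|^2 .$$

This proves the first two claims of (17). They imply $\alpha=O_\tau(\ell^2)$ and $\alpha^2\|d\|^2=O_\tau(n\ell^2)=o(1)$. Hence $F$ and all the $\pi_i$ are $1+o(1)$, and the third claim follows.

The same piece thus equals the potential near the new point, and so $f'(\alpha)=0$. Both $\sum|\pi_i'(\alpha)|$ and $N|F'(\alpha)|$ are $O(n)$. Replacing the denominators in $f'(\alpha)$ by $1$ therefore causes an error $o(n)$, and we obtain

$$2\alpha\sum m_id_i^2=E+N\omega(\eta-\gamma)+o(n).$$

Now let $\bar\lambda\ge n^{-1/3}$. There are $O_\tau(1)$ near indices, and they contribute $O_\tau(n^{2/3}/\ell^2)=o(nK^2)$ to the sum. Hence $\sum m_id_i^2=N(\omega-\gamma)K^2(1+O(\tau))$. By the Cauchy–Schwarz inequality, $E\ge\nu^2/N=N\gamma^2$. So, up to an error $O(\tau)$, the number $2\alpha K^2$ is at least

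$$\frac{\gamma^2+\omega(\eta-\gamma)}{\omega-\gamma}=\eta-\gamma+\frac{\gamma\eta}{\omega-\gamma}\ge\eta-\gamma+\xi\eta=2(\eta-\gamma+\delta_0).\qquad∎$$

**LEMMA 10.** *Every iterate with $\theta>t_{J-1}$ is regular and satisfies $\chi\ge(1-o(1))\,\theta^{-\delta_0/4}$.*

*Proof.* The claim holds at the starting point. Consider a later iterate with $\theta>t_{J-1}$, and assume that all earlier iterates are regular.

For each earlier step, put $\Theta:=\alpha K^2$ if $\bar\lambda\ge n^{-1/3}$, and $\Theta:=\eta-\gamma+\delta_0$ otherwise. By Lemmas 8 and 9 we can write

$$\ln\pi_i=\alpha\big(s_i-\Theta+O(\tau)\big)+R_i. \tag{19}$$

Here $R_i=0$ if $\bar\lambda\ge n^{-1/3}$ and $i$ is far. In all other cases $|R_i|=O(\alpha(1+\alpha d_i^2))$. For a fixed $i$, those cases obey the following bounds.

| Steps | $1+\alpha d_i^2$ | Sum of the step sizes |
|---|---|---|
| $\bar\lambda\ge n^{-1/3}$, $i$ near | $O_\tau(n^{2/3})$ | $O_\tau(\ell)$ |
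| $n^{-2}\le\bar\lambda<n^{-1/3}$, $i$ far | $O(1)$ | $O(J\ell n^{-1/3})$ |
| $n^{-2}\le\bar\lambda<n^{-1/3}$, $i$ near | $O(n)$ | $O_\tau(\ell n^{-1/3})$ |
| $\bar\lambda<n^{-2}$ | $O(n)$ | $O(J\ell n^{-2})$ |

The middle column follows from Lemma 8(b) and (17).

For the last column, consider the steps that start in one interval of values of $\theta$. All but the last of them have total size at most a constant times the relative length of the interval. The last one has size $O_\tau(\ell^2)=o(\ell n^{-1/3})$. In the fourth row it has size $O(n(\ell n^{-2})^2)=o(\ell n^{-2})$, by Lemma 8(a) and (17). Finally, there are fewer than $J$ values of $k$, and $i$ is near for only $O_\tau(1)$ of them.

In each row the product of the two bounds is $O_\tau(T^{-1/3})$. Thus the sum of $|R_i|$ over all earlier steps is $o(1)$, however many steps there are.

By the mean value theorem, $s_i-s_j=-\varsigma\ln(w_i/w_j)$ for some $\varsigma\in[\sigma/2,2]$. So (19) gives

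$$|\ln(w_i^+/w_j^+)|\le(1-\alpha\sigma/2)\,|\ln(w_i/w_j)|+O(\alpha\tau)+|R_i|+|R_j| .$$

Initially all the $w_i$ are equal. Hence the present iterate has $|\ln(w_i/w_j)|\le O(\tau)+o(1)\le\sqrt\tau$.

By (18) and (19), each earlier step changes $\ln(x_iz_i/\theta)$ by

$$\alpha\big(-\gamma-\Theta+\eta+O(\sqrt\tau)\big)+R_i\le-\alpha\delta_0/2+R_i .$$

Also $\ln(1/\theta)\le2\sum\alpha$. Therefore $x_iz_i/\theta\le(1+o(1))\mu_1\theta^{\delta_0/4}$ for every $i$. Summing over $i$ gives the bound on $\chi$, which implies $\chi\ge1-\tau$. This completes the induction. ∎

*Proof of Theorem 2.* We have $G\ge\kappa\|r\|\ge\theta G_1/2$ and $L=\sqrt2\,T$. So the algorithm cannot stop while $\theta>t_{J-1}$. We count the steps that start in $(t_{J-1},t_{J-2}]$.

On this interval, Lemma 10 gives $\hat g\le\hat\epsilon:=\exp(-\delta_0T/4)$. Put

$$\Lambda:=\theta/t_{J-1}-1+\hat\epsilon\ \ge\ \ell\bar\lambda+\hat g .$$

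Lemma 8(a) and (17) give $\alpha=O(n\Lambda^2)$. We also have $\alpha=O_\tau(\ell^2)$. Taking the geometric mean of these two bounds yields $\alpha=O_\tau(\ell\sqrt n\,\Lambda)=o(\Lambda)$. A step lowers $\Lambda$ by at most $2\alpha$. It therefore keeps $\Lambda$ positive and raises $1/\Lambda$ by only $O(n)$.

All earlier steps have size $o(\ell)$, so the first iterate with $\theta\le t_{J-2}$ has $\Lambda\ge\ell/2$. The first iterate with $\theta\le t_{J-1}$ has $\Lambda\le\hat\epsilon$. If the algorithm stops at all, the number of steps between these two iterates is

$$\Omega\big((1/\hat\epsilon-2/\ell)/n\big)=\exp(\Omega(n^{1/4})).\qquad∎$$

## 5. An $O(\sqrt nL)$-iteration variant

When $\eta$ is of order $n^{-1/2}$ and $\Gamma$ is bounded, the infeasibility can be left out of the potential altogether.

**Algorithm II.** Run Algorithm I with the potential $\phi$, so that $G=g$, and with $\nu:=\sqrt n$ and $\eta:=2\gamma$.

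**THEOREM 11.** *For each $\Gamma\ge1$ there is an $n_0$ with the following property. If $n\ge n_0$ and (3) holds, then Algorithm II stops after $O(\sqrt nL)$ iterations, at a point with $g\le\epsilon$ and $\|r\|\le2\epsilon\|r^1\|/g_1$. The implied constant depends only on $\Gamma$.*

*Proof.* Let $D:=2\Gamma(1+2\Gamma)$ and $\Psi:=n\ln P$. Put $Q:=g/\theta+2\eta H$. We show by induction that

$$\chi\le2,\qquad \Psi\le12D,\qquad Q\ge g_1 .$$

These hold initially, since then $\chi=1$, $\Psi=0$, and $H=g_1$.

Assume them at the current iterate. For large $n$, Lemma 5(b) keeps the gap above $g/2$ along the search line, so a minimizer exists. We apply (7) with $\omega=0$. Using Lemma 5(b), concavity of the logarithm, $\nu\eta\le2$, and $-n\ln\sigma\le\nu$, we get

$$\Psi^+-\Psi\le6D\beta\nu\eta-\beta\nu-\beta(n\ln\sigma+\Psi)\le\beta(12D-\Psi).$$

Hence $\Psi^+\le12D$.

Next, $\Psi=\sum(\sigma w_i-1-\ln(\sigma w_i))$. The bound on $\Psi$ thus confines every $w_i$ to a fixed compact subinterval of $(0,\infty)$, and it gives $\sum(\sigma w_i-1)^2=O(1)$. Since $n\gamma^2\le1$, it follows that $E=O(1)$. For large $n$ we therefore have $C\le E/4\le\nu/2$ and $\eta\le1/2$. By (5) and (10),

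$$Q^+-Q\ge\frac{\alpha g}{\theta N}\Big(\frac{\nu+\alpha C}{1-\alpha\eta}-2C\Big)\ge0,$$

as one sees by treating $C\le0$ and $C>0$ separately. Lemma 5(a) now gives

$$g_1\le Q^+\le(1+2\eta)\,g^+/\theta^++2\eta\Gamma g_1 .$$

So $\chi^+\le2$ for large $n$. This completes the induction and proves the bound on $\|r\|$.

To count the iterations, disregard the last one. The total decrease of $\phi$ is at most $\nu L$. By Lemma 4, at most $32\nu L$ steps are not slow, and $\sum\alpha\le8\nu L$. Since $C\le\nu/2$, (5) gives $g^+\le g$, so Lemma 5(c) applies to every step. Its sum telescopes:

$$\sum(-\alpha C)\le2D\eta N+3D^2\eta^2N\sum\alpha=O(\sqrt nL).$$

Each slow step contributes at least $1/32$ to the left side. The other steps together contribute at least $-\sum\alpha E/4=-O(\sqrt nL)$. Hence there are $O(\sqrt nL)$ slow steps. ∎

## 6. Concluding remarks

**(A) The role of the safeguard.** The bounds for Algorithms I and II of [9] depend on $\Gamma$ through a factor $\Gamma^4$, and they hold for every $\nu\ge\sqrt n$. Those algorithms are therefore polynomial on the problems of Theorem 2. For $\eta=1$, they differ from our Algorithm I only in the choice of the step size and in the stopping tests. Under (3) with polynomial $\Gamma$, and (4), the safeguard is thus redundant below the threshold, while above it the safeguard separates polynomial from exponential complexity.

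**(B) Balanced directions.** It is natural to take $\eta=\gamma$, so that the gap and the infeasibility fall at the same rate to first order. Since $\gamma(1-\xi^2)<\xi$, Theorem 2 applies to this choice for every fixed $\xi>0$. The second-order term in (5) lowers the gap further, and the direction has to favor feasibility enough to compensate.

**(C) Monotone linear complementarity problems.** Consider the problem of finding $x,z\ge0$ with $z=Mx+q$ and $x^Tz=0$, where now $M$ is any positive semidefinite matrix and $q$ is a given vector. Put $r:=z-Mx-q$, and replace the first equation of (2) by $\Delta z-M\Delta x=-\eta r$. Inequality (9) then follows from monotonicity. Sections 3 and 5 use the constraints only through (9) and the relation $r=\theta r^1$. So Theorems 1 and 11 hold for this problem as stated.

**(D) What remains open.** The starting point in Theorem 2 is within a polynomial factor of dominating an optimal solution, but we do not obtain $\Gamma=1$. We do not know whether the threshold moves when $\Gamma$ is bounded. We have also not treated the boundary $\eta(1-\xi^2)=\xi$, weights smaller than in (4), or inexact line searches such as the Armijo rule. The powers of $n$ and $\Gamma$ in Theorem 1 are not claimed to be sharp.
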